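\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{Weighted Average-convexity, Communication Graphs and the Core}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Skoda and Venel proved that the weighted Shapley value of a weighted average-convex game lies in the core.
We extend this theorem to games restricted by a communication graph.
First, we characterize the graphs and priorities such that, for all positive weights and all the corresponding weighted average-convex games, the weighted Myerson value lies in the core of the communication game. Complete graphs give back their theorem.
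Second, with a single priority and equal weights, we show that the Myerson value of every average convex game lies in this core if and only if each component of the graph is a complete graph, a star, a path on four nodes or a triangle with a pendant edge.
Finally, we characterize the graphs preserving weighted average-convexity for an arbitrary weight system. This was known for a single priority and for priority-decreasing trees.
\end{abstract}

\section{Introduction}

In a cooperative game with transferable utility, a set of players has to divide the worth that they produce together.
The Shapley value proposes a division based on marginal contributions, while the core collects the divisions that no coalition can improve upon.
The two concepts need not agree, and it is a classical problem to find classes of games on which they do.

\cite{Shapley71} showed that the Shapley value of a convex game is a core element.
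\cite{Sprumont90} and \cite{InarraUsategui93} reached the same conclusion for the larger class of average convex games.
A description of all the games whose Shapley value is in the core is given in \cite{AbeNakada18}.
Asymmetric players are modeled by the weight systems of \cite{KalaiSamet87}, which give each player a priority and a positive weight.
All the weighted Shapley values of a convex game are in its core \citep{MSS92}.
\cite{SV22,SV23} attached to each weight system a notion of weighted average-convexity. Their main theorem states that this property puts the corresponding weighted Shapley value in the core.

This theorem assumes that every coalition can form.
In the model of \cite{Myerson77}, only the connected coalitions of a graph can do so, and the game is replaced by a communication game.
The weighted Shapley value of the latter is the weighted Myerson value \citep{SlikkerNouweland00}.
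The usual way to place it in the core is to show that the communication game inherits some form of convexity.
Convexity is inherited exactly on cycle-complete graphs \citep{NouwelandBorm91}, and average convexity exactly on graphs whose components are complete graphs or stars \citep{Slikker98,Slikker00}.
\cite{Slikker00} also studies the inheritance of core membership itself, from games that are only assumed to have their Shapley value in the core.
Other properties are treated in \cite{SDB22} and \cite{DV25}.
For weighted average-convexity, \cite{SV22} settle the inheritance problem when there is a single priority and when the graph is a priority-decreasing tree. For other graphs they give necessary conditions.

Our main result extends the theorem of Skoda and Venel to communication games without going through inheritance.
We introduce a separation condition, which involves only the graph and the priorities.
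It holds if and only if, for every choice of positive weights, the weighted Myerson value of every weighted average-convex game is in the core of the communication game.
Complete graphs satisfy it for all priorities, and this case is their theorem, which we use as an ingredient.
The condition is strictly weaker than inheritance.
For instance, every connected graph satisfies it for suitable priorities, whereas inheritance is impossible as soon as the graph has a chordless cycle of length at least four.

The condition is sufficient for each weight vector, but its necessity uses the freedom to choose the weights.
We therefore treat separately the classical Myerson value, with one priority and equal weights.
Besides complete graphs and stars, exactly two connected graphs guarantee core membership for all average convex games: the $4$-path and the $3$-pan.
These are the two small graphs that Slikker had to exclude for inheritance.
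We do not determine the exact class of graphs for every other fixed weight system.

Finally, we solve the inheritance problem for all graphs and all weight systems.
The answer does not depend on the weights.
Informally, when a player holds together several groups of players whose priorities do not exceed his own, all these groups but at most one must be paths hanging from him, with constraints on the priorities along the paths.
There are infinitely many minimal obstructions, even among paths, so that forbidding cycles and four-node configurations cannot be enough.
The separation condition and the inheritance condition can both be tested in polynomial time.

The article is organized as follows.
Section~\ref{sec:def} contains the definitions.
In Section~\ref{sec:layers}, we decompose weighted average-convex games along the priorities and present a three-player game used in the counter-examples.
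Section~\ref{sec:core} is devoted to the main result (Theorem~\ref{thm:core}), and Section~\ref{sec:equal} to equal weights (Theorem~\ref{thm:equal}).
Section~\ref{sec:inherit} characterizes inheritance (Theorem~\ref{thm:inherit}).
Some verifications are postponed to the appendices.

\section{TU-games, Weighted Values and Communication Games}
\label{sec:def}

\subsection{TU-games and weighted Shapley value}

Let $N$ be a set of $n$ players. A \emph{game} is a function $v:2^N\to\RR$ with $v(\emptyset)=0$.
We often omit braces, writing $S\setminus i$, $S\cup i$ or $v(ij)$.
For $i\in S$, we set $\partial_i v(S)=v(S)-v(S\setminus i)$, and for $x\in\RR^N$, we set $x(S)=\sum_{i\in S}x_i$.
The \emph{core} is
\[
\mathcal C(v)=\{x\in\RR^N:\ x(N)=v(N),\ x(S)\ge v(S)\text{ for all }S\subseteq N\}.
\]
The unanimity game $u_S$ takes the value $1$ on the supersets of $S$ and $0$ elsewhere.
A game is \emph{zero-normalized} if it vanishes on singletons.

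A \emph{weight system} $(\omega,\Sigma)$ consists of a vector $\omega\in\RR^N_{++}$ and an ordered partition $\Sigma=(N_1,\dots,N_m)$ of $N$.
A player $i\in N_k$ has \emph{priority} $p(i)=k$.
We denote by $p(S)$ the largest priority in $S$, with $p(\emptyset)=0$, and by $\overline S$ the set of players of $S$ with priority $p(S)$.
The sets $N_{<k}$ and $N_{\le k}$ consist of the players with priority less than $k$ and at most $k$.
A weight system restricts in the obvious way to any subset of $N$.

The \emph{weighted Shapley value} $\Phi^\omega$ is the linear map that, in the game $u_S$, gives $\omega_i/\omega(\overline S)$ to each $i\in\overline S$ and $0$ to the other players.
It has the following description (\citealp{KalaiSamet87}; see also \citealp[Proposition~2]{SV22}).
Build an order of $N$ from the last position to the first.
When $R$ is the set of players not yet placed, give the last free position to $i\in\overline R$ with probability $\omega_i/\omega(\overline R)$.
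Then
\begin{equation}
\label{eq:order}
\Phi^\omega_j(v)=\mathbb E\big[v(P_j\cup j)-v(P_j)\big],
\end{equation}
where $P_j$ is the set of predecessors of $j$.
The orders with positive probability are those along which the priority is nondecreasing. We call them \emph{compatible}.
A pair $(I,j)$ is an \emph{arrival} if $I=P_j$ for some compatible order, that is, if
\[
N_{<p(j)}\subseteq I\subseteq N_{\le p(j)}\setminus j .
\]

\subsection{Weighted convexity}

For $\emptyset\ne S\subseteq T$ with $p(S)=p(T)$, let
\[
F_{S,T}(v)=\sum_{i\in\overline S}\omega_i\big(\partial_i v(T)-\partial_i v(S)\big).
\]

\begin{definition}[\citealp{SV22}]
A game $v$ is \emph{$(\omega,\Sigma)$-convex}, or weighted average-convex, if $F_{S,T}(v)\ge0$ for all such pairs $S,T$.
\end{definition}

Average convexity is the case where $\Sigma=(N)$ and all the weights are equal.
Convex games, and in particular unanimity games, are $(\omega,\Sigma)$-convex for every weight system.
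The result that we extend is the following.

\begin{proposition}[{\citealp[Theorem~1]{SV22}}; \citealp{SV23}]
\label{prop:SV}
If $v$ is $(\omega,\Sigma)$-convex, then $\Phi^\omega(v)\in\mathcal C(v)$.
\end{proposition}

We will need to add null players to a game, as in \citet[Remark~1]{SV22}.

\begin{lemma}
\label{lem:null}
Let $W\subseteq N$ and assume that $v(S)=v(S\cap W)$ for all $S$.
If the restriction of $v$ to $W$ is $(\omega,\Sigma)$-convex, then so is $v$.
\end{lemma}

\begin{proof}
If $\overline S\cap W=\emptyset$, then $F_{S,T}(v)=0$.
Otherwise $p(S\cap W)=p(T\cap W)=p(S)$ and $F_{S,T}(v)=F_{S\cap W,T\cap W}(v)$.
\end{proof}

\subsection{Communication games}

Let $G=(N,E)$ be a graph.
A coalition $S$ is \emph{connected} if the induced graph $G[S]$ is connected, and the \emph{components} of $S$ are the node sets of the connected components of $G[S]$.
A node $j$ \emph{separates} two sets of other nodes if every path of $G$ between these sets contains $j$.
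The \emph{$4$-path} is the path on four nodes, and the \emph{$3$-pan} is a triangle with one pendant edge.

The \emph{communication game} and the \emph{weighted Myerson value} of $v$ are
\[
v^G(S)=\sum_{C\text{ component of }S}v(C),\qquad \mu^\omega(v)=\Phi^\omega(v^G).
\]
Define the \emph{surplus} of $S$ by $e_S(v)=\mu^\omega(v)(S)-v(S)$. It is linear in $v$.
Since $\Phi^\omega$ is efficient, $\mu^\omega(v)\in\mathcal C(v^G)$ if and only if $e_S(v)\ge0$ for every connected $S$.

\begin{remark}
\label{rem:reduce}
Adding an additive game to $v$ changes none of the numbers $F_{S,T}(v)$, $F_{S,T}(v^G)$ and $e_S(v)$. We may thus work with zero-normalized games.
Moreover, $v^G(S)$ is the sum of the terms $v^G(S\cap M)$ over the components $M$ of $N$.
On such a component, $\mu^\omega(v)$ is therefore the weighted Myerson value of the restriction of $v$ to $M$.
With Lemma~\ref{lem:null}, this shows that core membership can be studied one component at a time.
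\end{remark}

\section{Weighted Convexity and Priority Layers}
\label{sec:layers}

\subsection{Decomposition along the priorities}

\begin{definition}
A \emph{$k$-game} is a zero-normalized $(\omega,\Sigma)$-convex game $v$ such that $v(S)=v(S\cap N_{\le k})$ for all $S$, and $v(S)=0$ whenever $S\cap N_k=\emptyset$.
\end{definition}

The second part of the next lemma says that coalitions in a $k$-game may share their players of lower priority without destroying superadditivity.
Its proof adapts the induction in \citet[Proposition~5]{SV22}.

\begin{lemma}
\label{lem:layers}
\begin{enumerate}
\item Every zero-normalized $(\omega,\Sigma)$-convex game is a sum $v_1+\dots+v_m$, where $v_k$ is a $k$-game.
\item A $k$-game $v$ is nonnegative. If $A_1,\dots,A_r\subseteq T$ and the sets $A_s\cap N_k$ are pairwise disjoint, then
\begin{equation}
\label{eq:super}
v(T)\ge v(A_1)+\dots+v(A_r).
\end{equation}
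In particular, $v$ and $v^G$ are monotonic.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Set $v_k(S)=v(S\cap N_{\le k})-v(S\cap N_{<k})$. These games are zero-normalized and sum to $v$.
We have $F_{S,T}(v_k)=F_{S,T}(v)$ if $p(S)=p(T)=k$, and $F_{S,T}(v_k)=0$ for the other pairs. Hence $v_k$ is a $k$-game.

2. We may assume that $T\subseteq N_{\le k}$. Let $A\subseteq T$ and $B=A\cap N_k$. We prove by induction on $|B|$ that
\begin{equation}
\label{eq:peel}
v(T)-v(A)\ge v(T\setminus B).
\end{equation}
If $B=\emptyset$, then $v(A)=0$ and there is equality.
Otherwise, $F_{A,T}(v)\ge0$ and the induction hypothesis for the pairs $A\setminus i\subseteq T\setminus i$ give
\[
\omega(B)\big(v(T)-v(A)\big)\ge\sum_{i\in B}\omega_i\big(v(T\setminus i)-v(A\setminus i)\big)\ge\omega(B)\,v(T\setminus B).
\]
Taking $A=\{i\}$ in (\ref{eq:peel}) gives $v(T)\ge v(T\setminus i)$ for $i\in T\cap N_k$. Removing the players of $N_k$ one by one, we obtain $v\ge0$.
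Inequality (\ref{eq:super}) now follows from (\ref{eq:peel}) by induction on $r$, since $A_2,\dots,A_r$ are contained in $T\setminus(A_1\cap N_k)$.
\end{proof}

\subsection{A three-player game}

The following game is extracted from the four-player counter-examples of \citet[Examples~2, 4 and~5]{SV22}.
Keeping only three active players will allow us to place them far apart in the graph.

\begin{example}
\label{ex:three}
Let $i,a,b$ be distinct players with $p(a)\le p(i)$ and $p(b)\le p(i)$.
For $x\in\{a,b\}$, let $\rho_x=\omega_x/\omega_i$ if $p(x)=p(i)$, and $\rho_x=0$ otherwise. Define
\[
t=(1+\rho_b)\,u_{ia}+(1+\rho_a)\,u_{ib}-u_{iab}.
\]
On the subsets of $\{i,a,b\}$, the nonzero values are
\[
t(ia)=1+\rho_b,\qquad t(ib)=1+\rho_a,\qquad t(iab)=1+\rho_a+\rho_b.
\]
This game is $(\omega,\Sigma)$-convex.
Indeed, by Lemma~\ref{lem:null} we only need to consider $S\subsetneq T\subseteq\{i,a,b\}$.
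As $t$ is monotonic, $F_{S,T}(t)\ge0$ whenever $t(S)=0$.
Up to exchanging $a$ and $b$, the remaining pair is $S=\{i,a\}$, $T=\{i,a,b\}$.
From $S$ to $T$, the marginal contribution of $i$ increases by $\rho_a$ and that of $a$ decreases by $1$.
Hence $F_{S,T}(t)=\omega_i\rho_a-\omega_a=0$ if $p(a)=p(i)$, and $F_{S,T}(t)=\omega_i\rho_a=0$ otherwise.
\end{example}

\section{Weighted Myerson Value and the Core: Arbitrary priorities}
\label{sec:core}

\subsection{The separation condition}

When a player arrives, he merges some groups of earlier players.
The condition below applies to a group that gains a member whose priority does not exceed its own.

\begin{definition}
\label{def:sep}
The pair $(G,\Sigma)$ satisfies the \emph{separation condition} if the following holds for every arrival $(I,j)$.
Let $H$ be the component of $I\cup j$ containing $j$, and let $K$ be a component of $H\setminus j$.
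If some $b\in H\setminus K$ has $p(b)\le p(K)$, then $j$ separates $K$ from every $a\in I\setminus K$ with $p(a)\le p(K)$.
\end{definition}

Note that $b=j$ is allowed, that $K$ is a component of $I$, and that separation refers to the whole graph $G$.

\begin{theorem}
\label{thm:core}
Let $G$ be a graph on $N$ and let $\Sigma$ be an ordered partition of $N$. The following properties are equivalent.
\begin{enumerate}
\item For every $\omega\in\RR^N_{++}$ and every $(\omega,\Sigma)$-convex game $v$, we have $\mu^\omega(v)\in\mathcal C(v^G)$.
\item $(G,\Sigma)$ satisfies the separation condition.
\end{enumerate}
\end{theorem}

\begin{example}
\label{ex:sep}
The separation condition holds in each of the following situations.
\begin{enumerate}
\item $G$ is complete and $\Sigma$ is arbitrary. Then $I\setminus K$ is always empty and $v^G=v$, so Theorem~\ref{thm:core} contains Proposition~\ref{prop:SV}.
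\item $G[N_1]$ is complete and every player outside $N_1$ has a neighbor of lower priority. Again $I\setminus K$ is always empty.
Every connected graph admits such a partition: rank the nodes by their distance to a fixed node.
\item $G$ is a rooted tree and the priorities decrease strictly along the paths leaving the root. Here $K$ is always a component of $N\setminus j$.
\item $G$ is a $4$-path whose two inner nodes have the same priority, higher than those of the two ends. Again $K$ is always a component of $N\setminus j$.
This graph does not preserve $(\omega,\Sigma)$-convexity \citep[Example~5]{SV22}.
\end{enumerate}
\end{example}

There may be exponentially many arrivals, but few of them matter.

\begin{proposition}
\label{prop:poly}
It is enough to check Definition~\ref{def:sep} on the arrivals $(I,j)$ with $|I\cap N_{p(j)}|\le2$.
Hence the separation condition can be tested in polynomial time.
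\end{proposition}

\begin{proof}
See Appendix~\ref{app:poly}.
\end{proof}

\subsection{The structure of a layer}

Fix a priority $k$. For distinct $x,y\in N_{\le k}$, write $x\sim y$ if they are joined by a path whose interior nodes, if any, all belong to $N_{<k}$.
Let $\Gamma_k$ be the graph defined by $\sim$ on $N_k$.
We say that $c\in N_k$ is \emph{central} if $c\sim a$ for all $a\in N_{\le k}\setminus c$.

\begin{lemma}
\label{lem:structure}
Assume that $G$ is connected, that the separation condition holds, and that $\Gamma_k$ has an edge.
Then $N_{\le k}$ is connected.
If $|N_k|\ge3$, then either all the players of $N_k$ are central, or $\Gamma_k$ is a star whose center is central.
\end{lemma}

\begin{proof}
Let $i\sim j$ in $N_k$ and $a\in N_{\le k}\setminus\{i,j\}$. We first show that
\begin{equation}
\label{eq:sep}
a\not\sim i\quad\Longrightarrow\quad j\text{ separates }i\text{ from }a.
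\end{equation}
Let $I=N_{<k}\cup\{i,a\}$ and let $K$ be the component of $I$ containing $i$.
Then $(I,j)$ is an arrival, $j$ has a neighbor in $K$, $p(K)=k$, and $a\notin K$.
Definition~\ref{def:sep} with $b=j$ gives (\ref{eq:sep}).

A shortest path from $a$ to $\{i,j\}$ contains only one of these two nodes.
So it is impossible that $j$ separates $i$ from $a$ while $i$ separates $j$ from $a$.
By (\ref{eq:sep}) and its symmetric version,
\begin{equation}
\label{eq:dom}
a\sim i\quad\text{or}\quad a\sim j.
\end{equation}
It follows that $N_{\le k}$ and $\Gamma_k$ are connected.

Let $c$ have two distinct neighbors $j,j'$ in $\Gamma_k$. We claim that $c$ is central.
Otherwise, take $a\in N_{\le k}\setminus c$ with $a\not\sim c$, so that $a\notin\{j,j'\}$.
Applying (\ref{eq:dom}) to the edge $c\sim j'$ gives $a\sim j'$.
The paths from $c$ to $j'$ and from $j'$ to $a$ avoid $j$, which contradicts (\ref{eq:sep}) for the edge $c\sim j$.

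If $|N_k|\ge3$, the connected graph $\Gamma_k$ has a node $c$ of degree at least two, and $c$ is central.
If there is a second central player, then every other node of $\Gamma_k$ has degree at least two and is central too.
If not, every other node has $c$ as its only neighbor.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
\underline{Necessary condition:}
Suppose that Definition~\ref{def:sep} fails for some $I,j,H,K,b,a$. Choose $i\in\overline K$.
Let $S$ be the node set of a path from $i$ to $a$ that avoids $j$.
We construct weights and an $(\omega,\Sigma)$-convex game for which $S$ has a negative surplus.

If $a\in H$, take any weights and the game $u_{ia}$.
The game $u_{ia}^G$ is monotonic, so $\mu^\omega(u_{ia})$ is nonnegative, and its coordinates sum to $1$.
Since $u^G_{ia}(I)=0$ and $u_{ia}^G(I\cup j)=1$, player $j$ receives a positive payoff by (\ref{eq:order}).
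As $j\notin S$ and $u_{ia}(S)=1$, we get $e_S(u_{ia})<0$.

Assume now that $a\notin H$. Then $i,a,b$ are distinct.
Set $\omega_a=1/(2\,n!)$ and give weight $1$ to all the other players.
The game of Example~\ref{ex:three} can be written
\[
t=\rho_b\,u_{ia}+\rho_a\,u_{ib}+z,\qquad z=u_{ia}+u_{ib}-u_{iab}.
\]
The communication games of $u_{ia}$, $u_{ib}$ and $z$ are monotonic and have worth $1$ at $N$.
Their weighted Shapley values are thus nonnegative and sum to $1$.
As $u_{ia}(S)=z(S)=1$ and $j\notin S$, we obtain
\[
e_S(u_{ia})\le0,\qquad e_S(u_{ib})\le1,\qquad e_S(z)\le-\mu^\omega_j(z).
\]
The component $K$ of $I$ contains neither $a$ nor $b$, while $H$ contains $i$ and $b$.
Therefore $z^G(I)=0$ and $z^G(I\cup j)=1$.
Since $a\in I$, there is a compatible order in which $P_j=I$ and $a$ is the first player of priority $p(a)$.
This order has probability at least $1/n!$.
Indeed, when $R$ is the set of players not yet placed, the player to be drawn either has weight $1\ge\omega(\overline R)/|R|$ or is the only member of $\overline R$.
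Hence $\mu_j^\omega(z)\ge1/n!$ and
\[
e_S(t)\le\rho_a-\frac1{n!}\le\omega_a-\frac1{n!}<0.
\]

\medskip\noindent
\underline{Sufficient condition:}
Fix $\omega$. The separation condition passes to the components of $G$.
By Remark~\ref{rem:reduce}, Lemma~\ref{lem:layers} and the linearity of the surplus, we may assume that $G$ is connected and that $v$ is a $k$-game.
Since $v^G$ is monotonic, all its marginal vectors are nonnegative.
Let $S$ be a connected coalition and $A=S\cap N_k$.
If $A=\emptyset$, then $v(S)=0$ and $e_S(v)\ge0$. Assume that $A\neq\emptyset$.

\medskip\noindent
\emph{Case 1: $\Gamma_k$ has no edge.}
Then a connected subset of $N_{\le k}$ contains at most one player of $N_k$.
Fix a compatible order and let $x$ be the corresponding marginal vector of $v^G$.
By (\ref{eq:order}), it suffices to prove that $x(S)\ge v(S)$.
The argument is in the spirit of the one of \cite{Demange04} for hierarchies.

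Let $I_q$ be the set of the first $q$ players.
If the $q$-th player $j$ lies in the component $C$ of $I_q$, and $K_1,\dots,K_r$ are the components of $C\setminus j$, then
\begin{equation}
\label{eq:merge}
x_j=v(C)-\sum_{s=1}^r v(K_s).
\end{equation}
By induction, $x(C)=v(C)$ for every component $C$ of every $I_q$.
Let $\tau$ be the first index such that $S\cap N_{\le k}$ is contained in one component of $I_\tau$.
We prove by induction on $q\le\tau$ that
\begin{equation}
\label{eq:outside}
x(C\setminus S)\le v(C\setminus A)\quad\text{for every component $C$ of $I_q$}.
\end{equation}
Only the component $C$ of the $q$-th player $j$ is new.
If $C\cap A=\emptyset$, then $x(C\setminus S)\le x(C)=v(C\setminus A)$.

Suppose that $C\cap A\ne\emptyset$. We claim that $j\in S$ or $x_j=0$.
If $j\notin S$, one of the sets $K_s$, say $K$, meets $A$.
Then $p(j)\ge k$, and equality is excluded because $C$ would be a connected subset of $N_{\le k}$ with two players of $N_k$.
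Thus $N_{\le k}\subseteq I_{q-1}$.
As $q-1<\tau$, some $a\in S\cap N_{\le k}$ lies outside $K$.
We have $p(a)\le k\le p(K)$, and $j$ does not separate $K$ from $a$, since $S$ is connected and avoids $j$.
By the separation condition for $(I_{q-1},j)$, all the players of $C\setminus K$ have priority greater than $p(K)\ge k$.
So $v(C)=v(K)$, the other sets $K_s$ have worth $0$, and $x_j=0$ by (\ref{eq:merge}).
This proves the claim.
With the induction hypothesis and (\ref{eq:super}), it yields
\[
x(C\setminus S)=\sum_{s=1}^r x(K_s\setminus S)\le\sum_{s=1}^r v(K_s\setminus A)\le v(C\setminus A),
\]
which establishes (\ref{eq:outside}).

Now let $C$ be the component of $I_\tau$ containing $S\cap N_{\le k}$.
The subsets $S\cap N_{\le k}$ and $C\setminus A$ of $C$ share no player of $N_k$. Hence (\ref{eq:outside}) and (\ref{eq:super}) give
\[
x(S)\ge x(C)-x(C\setminus S)\ge v(C)-v(C\setminus A)\ge v(S\cap N_{\le k})=v(S).
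\]

\medskip\noindent
\emph{Case 2: $\Gamma_k$ has an edge.}
By Lemma~\ref{lem:structure}, $N_{\le k}$ is connected.
Define two games on $N_k$ by
\[
w(B)=v^G(B\cup N_{<k}),\qquad g(B)=v(B\cup N_{<k}).
\]
By (\ref{eq:order}), the restriction of $\mu^\omega(v)$ to $N_k$ is $\Phi^\omega(w)$.
We will show that $v(S)\le w(A)$ and that $w$ is weighted average-convex for the weight system restricted to $N_k$.
Proposition~\ref{prop:SV} then concludes the proof, since
\[
\mu^\omega(v)(S)\ge\Phi^\omega(w)(A)\ge w(A)\ge v(S).
\]

Let $I=A\cup N_{<k}$ and let $K$ be a component of $I$ that meets $A$.
We claim that $S\cap I\subseteq K$. This is clear if $K=I$.
Otherwise, since $N_{\le k}$ is connected, some $j\in N_k\setminus A$ has a neighbor in $K$.
The separation condition for $(I,j)$, with $b=j$, shows that $j$ separates $K$ from $I\setminus K$.
As $S$ is connected, meets $K$ and avoids $j$, the claim follows.
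Therefore $v(S)=v(S\cap I)\le v(K)\le w(A)$.

It remains to study $w$.
If $N_k=\{i,j\}$, weighted average-convexity reduces to $w(ij)\ge w(i)+w(j)$.
This follows from (\ref{eq:super}), as $w(ij)=v(N_{\le k})$, $w(i)\le v(N_{<k}\cup i)$ and $w(j)\le v(N_{<k}\cup j)$.

Let $|N_k|\ge3$.
The game $g$ is weighted average-convex because $F_{B,B'}(g)=F_{B\cup N_{<k},B'\cup N_{<k}}(v)$.
If $B$ contains a central player, then $B\cup N_{<k}$ is connected and $w(B)=g(B)$.
So we are done if all the players of $N_k$ are central.
Otherwise, by Lemma~\ref{lem:structure}, $\Gamma_k$ is a star with a central center $c$, and
\[
w(B)=g(B)\ \text{ if }c\in B,\qquad w(B)=\sum_{i\in B}w(i)\ \text{ if }c\notin B.
\]
We finish with a variant of the argument of \cite{Slikker98} for stars.
For $i\in B$, the inequality $F_{\{i\},B}(g)\ge0$ and (\ref{eq:super}) give
\begin{equation}
\label{eq:leaf}
\partial_i g(B)\ge g(i)\ge w(i).
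\end{equation}
Let $\emptyset\ne B\subseteq B'\subseteq N_k$.
If $c\notin B$, then every $i\in B$ has $\partial_iw(B)=w(i)$, while $\partial_iw(B')$ equals $w(i)$ or $\partial_ig(B')$.
Thus $F_{B,B'}(w)\ge0$ by (\ref{eq:leaf}).
If $c\in B$, then
\[
F_{B,B'}(w)=F_{B,B'}(g)+\omega_c\Big(g(B'\setminus c)-g(B\setminus c)-\sum_{i\in B'\setminus B}w(i)\Big).
\]
The last bracket is nonnegative by (\ref{eq:leaf}), adding the players of $B'\setminus B$ one at a time.
\end{proof}

\begin{corollary}
\label{cor:single}
Let $G$ be connected and $\Sigma=(N)$.
Then $\mu^\omega(v)\in\mathcal C(v^G)$ for all $\omega\in\RR^N_{++}$ and all $(\omega,\Sigma)$-convex games $v$ if and only if $G$ is a complete graph or a star.
\end{corollary}

\begin{proof}
Here $\Gamma_1=G$, so necessity follows from Theorem~\ref{thm:core} and Lemma~\ref{lem:structure}.
Conversely, complete graphs were treated in Example~\ref{ex:sep}.
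In a star, if $j$ is the center then it separates any two leaves.
If $j$ is a leaf, then $K$ contains the center and $I\setminus K=\emptyset$.
\end{proof}

\section{Myerson Value and the Core: The case of equal weights}
\label{sec:equal}

In this section $\Sigma=(N)$ and all the weights are $1$. We write $\mu$ for the Myerson value.
The weights can no longer be adjusted to the graph, and two more graphs appear in the answer.

\begin{theorem}
\label{thm:equal}
Let $G$ be a graph on $N$. The following properties are equivalent.
\begin{enumerate}
\item For every average convex game $v$, we have $\mu(v)\in\mathcal C(v^G)$.
\item Every connected component of $G$ is a complete graph, a star, a $4$-path or a $3$-pan.
\end{enumerate}
\end{theorem}

We establish two intermediate results before proving the theorem. The first one provides the counter-examples.

\begin{lemma}
\label{lem:harmonic}
Let $S,Y$ be disjoint nonempty coalitions and $i\in S$. Define
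\[
h(R)=\begin{cases}1/|R\cap S|&\text{if }Y\cup i\subseteq R,\\0&\text{otherwise,}\end{cases}
\qquad
q_S(R)=\binom{|R\cap S|}2,\qquad q_Y(R)=\binom{|R\cap Y|}2 .
\]
Then $h+M(q_S+q_Y)$ is average convex for all large enough $M$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:harmonic}.
\end{proof}

\begin{lemma}
\label{lem:four}
If $G$ is a $4$-path or a $3$-pan and $v$ is average convex, then $\mu(v)\in\mathcal C(v^G)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:four}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
By Remark~\ref{rem:reduce}, we may assume that $G$ is connected.
Property~2 implies Property~1 by Corollary~\ref{cor:single} and Lemma~\ref{lem:four}.
Conversely, assume Property~1, and suppose that $G$ is none of the listed graphs.

\medskip\noindent
\underline{Cycles:}
We first note that
\begin{equation}
\label{eq:block}
\text{every node $j$ separates any two of its neighbors that are not adjacent.}
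\end{equation}
Indeed, let $x,y$ be such neighbors, joined by a path with node set $S\not\ni j$.
The vector $\mu(u_{xy})$ is nonnegative, sums to $1$, and is positive at $j$ because of the arrival $(\{x,y\},j)$.
Hence $e_S(u_{xy})<0$, a contradiction.

\medskip\noindent
\underline{A configuration on five nodes:}
We claim that $G$ contains a path $b,i,j,a$ and a fifth node forming one of the following configurations.
\begin{itemize}
\item Type 1: $S=\{i,j,a\}$ and $Y=\{b,b'\}$, where $b'$ is adjacent to $b$.
\item Type 2: $S=\{i,j,a,a'\}$ and $Y=\{b\}$, where $a'$ is adjacent to $j$ or to $a$.
\end{itemize}
In both types, we require that no edge joins $Y\cup i$ to $S\setminus\{i,j\}$.

As $G$ is not complete, some node $j$ has two non-adjacent neighbors, and $N\setminus j$ is disconnected by (\ref{eq:block}).
As $G$ is not a star, some component $K$ of $N\setminus j$ has at least two nodes.
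Take a neighbor $i\in K$ of $j$, a neighbor $b\in K$ of $i$, and a neighbor $a\notin K$ of $j$.
These four nodes induce a $4$-path or a $3$-pan, so there is a fifth node $y$ adjacent to one of them.

If $y\notin K$, we have Type~2 with $a'=y$.
If $y\in K$ is adjacent to $b$, we have Type~1 with $b'=y$.
In the remaining case, $y\in K$ is adjacent to $i$ or to $j$, and hence to $i$ by (\ref{eq:block}). So $b$ and $y$ play symmetric roles.
If neither of them is adjacent to $j$, the path $a,j,i,b$ with fifth node $y$ is of Type~2.
If one of them, say $y$, is adjacent to $j$, the path $i,y,j,a$ with fifth node $b$ is of Type~1.
This proves the claim.

\medskip\noindent
\underline{A negative surplus:}
Consider the average convex game $v=h+M(q_S+q_Y)$ of Lemma~\ref{lem:harmonic}. The coalition $S$ is connected.
We have $e_S(q_S)\le0$, because $\mu(q_S)$ is nonnegative and sums to $q_S(S)$.
We have $e_S(q_Y)=0$, because $q_Y$ is either zero or the unanimity game of an edge disjoint from $S$.
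Since $h(S)=0$, it remains to prove that $\mu(h)(S)<0$.

Let $W=S\cup Y$, a connected set.
If two nodes of $W\cap R$ are joined in $R$, a shortest path between them in $R$ has no chord.
By (\ref{eq:block}), each of its interior nodes separates its ends, and therefore belongs to $W$.
It follows that $h^G(R)=h^G(R\cap W)$.
Write $B=Y\cup i$, and let $u_{Bj}$ stand for $u_{B\cup j}$, and so on.
For $B\subseteq R\subseteq W$, we have $h^G(R)=1/|C\cap S|$, where $C$ is the component of $R$ containing $B$.
The game $h^G$ vanishes on coalitions not containing $B$.
This gives the following expansions.
\begin{itemize}
\item In Type 1, $h^G=u_B-\frac12u_{Bj}-\frac16u_{Bja}$, so that
\[
\mu(h)(S)=\frac13-\frac12\cdot\frac24-\frac16\cdot\frac35=-\frac1{60}.
\]
\item In Type 2 with $a'$ adjacent to $j$, $h^G=u_B-\frac12u_{Bj}-\frac16u_{Bja}-\frac16u_{Bja'}+\frac1{12}u_{Bjaa'}$, so that
\[
\mu(h)(S)=\frac12-\frac12\cdot\frac23-\frac26\cdot\frac34+\frac1{12}\cdot\frac45=-\frac1{60}.
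\]
\item In Type 2 with $a'$ not adjacent to $j$, $h^G=u_B-\frac12u_{Bj}-\frac16u_{Bja}-\frac1{12}u_{Bjaa'}$, so that
\[
\mu(h)(S)=\frac12-\frac12\cdot\frac23-\frac16\cdot\frac34-\frac1{12}\cdot\frac45=-\frac1{40}.
\]
\end{itemize}
In all cases $e_S(v)<0$, which contradicts Property~1.
\end{proof}

\section{Inheritance of Weighted Convexity: Arbitrary graphs and priorities}
\label{sec:inherit}

A graph $G$ \emph{preserves} $(\omega,\Sigma)$-convexity if $v^G$ is $(\omega,\Sigma)$-convex whenever $v$ is.

\subsection{The characterization}

For $j\in N$, let $H_j$ be the component of $N_{\le p(j)}$ containing $j$.
The components of $H_j\setminus j$ are called the \emph{branches} at $j$.
The \emph{threshold} of a branch $K$ is the lowest priority found in the other branches:
\[
\theta_j(K)=\min\{p(a):\ a\in H_j\setminus(K\cup j)\},
\]
with $\theta_j(K)=+\infty$ if $K$ is the only branch.

\begin{theorem}
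\label{thm:inherit}
Let $G$ be a graph on $N$ and let $(\omega,\Sigma)$ be a weight system. The following properties are equivalent.
\begin{enumerate}
\item $G$ preserves $(\omega,\Sigma)$-convexity.
\item For every $j$ and every branch $K$ at $j$, both of the following hold.
\begin{enumerate}
\item[(A)] The neighbors of $j$ in $K$ are pairwise adjacent.
\item[(B)] If $i,b$ are distinct nodes of $K$, $a$ lies in another branch at $j$, and $p(a),p(b)\le p(i)$, then every path from $i$ to $j$ in $K\cup j$ contains $b$.
\end{enumerate}
\item For every $j$ and every branch $K$ at $j$, at least one of the following holds.
\begin{enumerate}
\item[(C)] $p(K)<\theta_j(K)$ and the neighbors of $j$ in $K$ are pairwise adjacent.
\item[(D)] $G[K\cup j]$ is a path $j,x_1,\dots,x_r$, and $p(x_{s+1})>p(x_s)$ for every $s<r$ such that $p(x_s)\ge\theta_j(K)$.
\end{enumerate}
\end{enumerate}
In particular, inheritance does not depend on $\omega$ and can be tested in polynomial time.
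\end{theorem}

At most one branch at a given node can satisfy (C).
With a single priority, Property~3 says that each node either has pairwise adjacent neighbors or is the center of a star that forms a whole component.
We recover the complete graphs and stars of \cite{Slikker98} and \citet[Theorem~2]{SV22}.

The proof needs one more consequence of the decomposition into layers.

\begin{lemma}
\label{lem:local}
Let $v$ be $(\omega,\Sigma)$-convex and let $X,A,B$ be pairwise disjoint.
If every player of $A$ has priority greater than $p(X)$, then
\[
v(X\cup A\cup B)+v(X)\ge v(X\cup A)+v(X\cup B).
\]
\end{lemma}

\begin{proof}
Additive games satisfy this with equality, so by Lemma~\ref{lem:layers} we may assume that $v$ is a $k$-game.
If $k\le p(X)$, the players of $A$ are null and there is equality.
If $k>p(X)$, then $v(X)=0$, and $X\cup A$ and $X\cup B$ share no player of $N_k$. So (\ref{eq:super}) applies.
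\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inherit}]
\textbf{2 $\Leftrightarrow$ 3.}
Fix $j$ and $K$. Note that (D) implies (A).
If $p(K)<\theta_j(K)$, then (B) is vacuous and (A) is equivalent to (C).
Assume that $p(K)\ge\theta_j(K)$, so that (C) fails. It suffices to show that (B) is equivalent to (D).

If (B) holds, take $i\in\overline K$.
A shortest path from $i$ to $j$ in $K\cup j$ contains all of $K$, so $G[K\cup j]$ is a path $j,x_1,\dots,x_r$.
If $p(x_s)\ge\theta_j(K)$ and $p(x_{s+1})\le p(x_s)$, then $i=x_s$ and $b=x_{s+1}$ contradict (B). Hence (D) holds.
Conversely, under (D) the priorities increase strictly from any $x_s$ with $p(x_s)\ge\theta_j(K)$ to the end of the path.
Any other $b\in K$ with $p(b)\le p(x_s)$ thus lies between $j$ and $x_s$, which is (B).

\medskip\noindent
\textbf{1 $\Rightarrow$ 2.}
Condition (A) is essentially Lemma~1 of \cite{SV22}, and we give the short argument.
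Let $x,y\in K$ be non-adjacent neighbors of $j$. Take $S=\{x,j,y\}$ and $T=K\cup j$.
In the game $u_{xy}^G$, all the marginal contributions to $S$ equal $1$.
Those to $T$ are at most $1$, and that of $j$ is $0$.
Hence $F_{S,T}(u^G_{xy})\le-\omega_j<0$, a contradiction.

Suppose now that (B) fails at $j$. We first show that the nodes $i,a,b$ violating it can be chosen so that
\begin{equation}
\label{eq:choice}
\text{$i$ and $b$ are joined in $H_j\setminus x$ for every $x\in\overline{H_j}\setminus\{i,b\}$.}
\end{equation}
This holds for $x=j$, as $i$ and $b$ lie in the same branch.
So (\ref{eq:choice}) is automatic unless $H_j\setminus j'$ is disconnected for some $j'\in\overline{H_j}\setminus j$.
In that case we make a new choice.
Let $i=j'$, and let $b$ be a neighbor of $j'$ in a component of $H_j\setminus j'$ that does not contain $j$.
Let $a$ be any node in a branch at $j$ that does not contain $j'$; there is one because $j$ has at least two branches.
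Then $i$ and $b$ lie in the same branch, $p(a),p(b)\le p(i)$, and a shortest path from $i$ to $j$ in $H_j$ avoids $b$.
So these nodes violate (B), and (\ref{eq:choice}) holds since $i$ and $b$ are adjacent.

Let $t$ be the game of Example~\ref{ex:three}. Let $T=H_j$ and let $S$ be the node set of a shortest path from $i$ to $a$ in $H_j\setminus b$.
This path exists and has $j$ as an interior node, so $p(S)=p(T)$.
It has no chord, and therefore
\[
\partial_xt^G(S)=1+\rho_b\quad\text{for all }x\in S.
\]
On the other hand, $t^G(T)=1+\rho_a+\rho_b$, and (\ref{eq:choice}) gives $t^G(T\setminus x)\ge1+\rho_a$ for $x\in\overline S\setminus i$. Thus
\[
\partial_it^G(T)=1+\rho_a+\rho_b,\qquad \partial_xt^G(T)\le\rho_b\quad\text{for all }x\in\overline S\setminus i.
\]
Each $x\in\overline S\setminus i$ contributes at most $-\omega_x$ to $F_{S,T}(t^G)$.
The contribution of $i$ is zero unless $p(a)=p(i)=p(j)$.
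In that case it equals $\omega_i\rho_a=\omega_a$, and it is offset by the contribution of $a\in\overline S$.
Hence $F_{S,T}(t^G)\le-\omega_j<0$, a contradiction.

\medskip\noindent
\textbf{2 $\Rightarrow$ 1.}
Let $v$ be $(\omega,\Sigma)$-convex. For a connected set $C$ with $j\in C\subseteq H_j$, define
\[
D_j(C)=v(C\setminus j)-v^G(C\setminus j).
\]
Each component of $C\setminus j$ lies in a branch at $j$ and contains a neighbor of $j$.
By (A), two such components cannot lie in the same branch. Hence
\[
D_j(C)=v(C\setminus j)-\sum_{K\text{ branch at }j}v(C\cap K).
\]

We claim that $D_j(C)\le D_j(C')$ for connected sets $C\subseteq C'\subseteq H_j$ containing $j$.
One can go from $C$ to $C'$ by adding nodes one at a time while staying connected, so we may assume that $C'=C\cup b$ with $b\notin C$.
Let $K$ be the branch containing $b$, and let $X=C\cap K$ and $Y=C\setminus(K\cup j)$. Then
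\[
D_j(C')-D_j(C)=v(X\cup Y\cup b)+v(X)-v(X\cup Y)-v(X\cup b).
\]
By Lemma~\ref{lem:local}, this is nonnegative if $p(b)>p(X)$, and also if every player of $Y$ has priority greater than $p(X)$.
One of these two alternatives must hold.
Otherwise there are $i\in\overline X$ and $a\in Y$ with $p(a),p(b)\le p(i)$, and the connected set $X\cup j$ contains a path from $i$ to $j$ avoiding $b$, contrary to (B).
The claim is proved.

Finally, let $\emptyset\neq S\subseteq T$ with $p(S)=p(T)=k$.
Let $C$ be a component of $S$ with $p(C)=k$, and let $C'$ be the component of $T$ containing it.
For $j\in\overline C$, we have $C\subseteq C'\subseteq H_j$ and
\[
\partial_jv^G(S)=\partial_jv(C)+D_j(C),\qquad \partial_jv^G(T)=\partial_jv(C')+D_j(C').
\]
Summing over these components $C$, we obtain
\[
F_{S,T}(v^G)=\sum_C\Big(F_{C,C'}(v)+\sum_{j\in\overline C}\omega_j\big(D_j(C')-D_j(C)\big)\Big)\ge0.\qedhere
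\]
\end{proof}

\subsection{Consequences and minimal obstructions}

\begin{corollary}
If $G$ preserves $(\omega,\Sigma)$-convexity for one weight vector $\omega$, then $(G,\Sigma)$ satisfies the separation condition, and $G$ has no chordless cycle of length at least four.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:inherit}, $G$ preserves $(\omega',\Sigma)$-convexity for every $\omega'$.
Proposition~\ref{prop:SV} and Theorem~\ref{thm:core} give the first assertion.
On a chordless cycle of length at least four, a node of highest priority violates (A).
\end{proof}

Items 2 and 4 of Example~\ref{ex:sep} show that the separation condition does not imply inheritance.
Theorem~\ref{thm:core} therefore covers graphs that no inheritance result can reach.

By Lemma~\ref{lem:null}, inheritance passes to induced subgraphs, with the restricted weight system.
The last example shows that it cannot be described by finitely many forbidden induced subgraphs with priorities, even within the class of paths.

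\begin{example}
For $r\ge1$, consider the path $a,j,x_1,\dots,x_r,i,b$ with
\[
p(x_1)<\dots<p(x_r)<p(b)<p(a)<p(i)<p(j).
\]
The nodes $i,a,b$ violate (B) at $j$, so this path does not preserve $(\omega,\Sigma)$-convexity.
At $i$, the branch $\{x_1,\dots,x_r\}$ satisfies (C) and the branch $\{b\}$ satisfies (D).
Every node other than $i$ and $j$ has at most one branch, with a single neighbor in it.
If $a$ is deleted, the same becomes true of $j$.
If $b$ is deleted, both branches at $j$ satisfy (D).
So the two subpaths obtained by deleting an end preserve $(\omega,\Sigma)$-convexity.
Every component of a proper induced subgraph is contained in one of them, and hence all the proper induced subgraphs preserve $(\omega,\Sigma)$-convexity.
\end{example}

\appendix

\section{Proof of Proposition~\ref{prop:poly}}
\label{app:poly}

Suppose that Definition~\ref{def:sep} fails for $I,j,H,K,b,a$, and let $l=p(j)$.
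We find a failing arrival $(I',j)$ with $|I'\cap N_l|\le2$.

Assume first that $p(K)=l$.
Follow a path in $K\cup j$ from $j$ to $\overline K$, and let $i$ be its first node of $N_l$ after $j$.
Let $I'=N_{<l}\cup\{i,a\}\subseteq I$.
The component $K'$ of $I'$ containing $i$ is a subset of $K$, contains a neighbor of $j$, and has priority $l$.
Moreover, $a\notin K'$ and $j$ does not separate $K'$ from $a$.
So the condition fails for $(I',j)$ and $K'$, with $j$ in the role of $b$.

Assume now that $p(K)<l$.
Then $a,b\in N_{<l}$, and $K$ is a component of every $I'$ with $N_{<l}\subseteq I'\subseteq I$.
Take a path from $j$ to $b$ in $H$ with as few nodes of $N_l$ as possible, and let $j,j_1,\dots,j_r$ be these nodes in order.
If $r\le2$, the condition still fails for $I'=N_{<l}\cup\{j_1,\dots,j_r\}$, with the same $K,a,b$.
If $r\ge3$, let $I'=N_{<l}\cup\{j_1,j_3\}$ and let $K'$ be the component of $I'$ containing $j_1$.
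It has priority $l$ and contains a neighbor of $j$.
It does not contain $j_3$, since otherwise the path could bypass $j_2$.
The part of the path from $j_1$ to $j_3$ avoids $j$.
So the condition fails for $(I',j)$ and $K'$, with $j$ in the role of $b$ and $j_3$ in the role of $a$.

There are $O(n^3)$ arrivals to check, and each of them only requires computing connected components and comparing priorities. \qed

\section{Proof of Lemma~\ref{lem:harmonic}}
\label{app:harmonic}

By Lemma~\ref{lem:null}, it suffices to consider $\emptyset\ne A\subsetneq T\subseteq S\cup Y$. We have
\[
F_{A,T}(q_S+q_Y)=|A\cap S|\,|(T\setminus A)\cap S|+|A\cap Y|\,|(T\setminus A)\cap Y|.
\]
When this number is positive, the required inequality holds for large $M$.
It vanishes only if $A=T\cap S$ or $A=T\cap Y$, and we show that $F_{A,T}(h)\ge0$ in these two cases.

In both of them $h$ vanishes on the subsets of $A$, so $F_{A,T}(h)=\sum_{x\in A}\partial_xh(T)$.
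This sum is zero if $T$ does not contain $Y\cup i$.
Otherwise, let $s=|T\cap S|$.
If $A=Y$, each term equals $1/s$.
If $A=T\cap S$, the sum equals $1$ when $s=1$, and when $s\ge2$ it equals
\[
\frac1s+(s-1)\Big(\frac1s-\frac1{s-1}\Big)=0 . \eqno\qed
\]

\section{Proof of Lemma~\ref{lem:four}}
\label{app:four}

Let $N=\{b,i,j,a\}$. The edges are $\{b,i\}$, $\{i,j\}$, $\{j,a\}$ and, in the $3$-pan, $\{b,j\}$.
We may assume that $v$ is zero-normalized.
By Lemma~\ref{lem:layers}, $v$ is then superadditive, $v$ and $v^G$ are monotonic, and $0\le v^G\le v$.
We check that $e_S(v)\ge0$ for each connected $S\ne N$.
For singletons, this follows from the monotonicity of $v^G$.

\medskip\noindent
\underline{Coalitions of size two:}
Let $S$ be an edge. The formula of the Shapley value for four players gives
\[
6\mu(v)(S)=3v(N)+\sum_{x\notin S}v^G(S\cup x)-\sum_{y\in S}v^G(N\setminus y)+v(S)-v^G(N\setminus S).
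\]
Using $v^G(S\cup x)\ge v(S)$ and $v^G\le v$, we get
\begin{align*}
6e_S(v)&\ge3v(N)-3v(S)-\sum_{y\in S}v(N\setminus y)-v(N\setminus S)\\
&=F_{S,N}(v)+\big(v(N)-v(S)-v(N\setminus S)\big)\ge0.
\end{align*}

\noindent
\underline{Coalitions of size three:}
If $S=N\setminus y$, we must show that $\mu_y(v)\le\partial_yv(N)$.
Up to symmetry, either $y=b$, or $G$ is the $3$-pan and $y=a$.

In the second case, every coalition containing $j$ is connected.
So $\partial_av^G(R)$ equals $\partial_av(R)$ if $j\in R$, and $0$ otherwise.
Hence $\mu_a(v)\le\Phi_a(v)\le\partial_av(N)$, the last inequality by Proposition~\ref{prop:SV}.

Let $y=b$, and set $d(A)=v(A\cup b)-v(A)\ge0$ for $A\subseteq\{i,j,a\}$.
The inequality $F_{A,A\cup b}(v)\ge0$ reads
\begin{equation}
\label{eq:d}
\sum_{x\in A}d(A\setminus x)\le|A|\,d(A).
\end{equation}
In $v^G$, the marginal contribution of $b$ when he joins $A$ equals $d(A)$ for $A=\{i,j,a\}$, $\{i,j\}$ and $\{i\}$.
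It is at most $d(A)$ for $A=\{j,a\}$ and $\{j\}$.
It equals $d(i)$ for $A=\{i,a\}$, and $0$ for $A=\{a\}$ and $A=\emptyset$.
Therefore
\[
12\mu_b(v)\le3d(ija)+d(ij)+d(ja)+2d(i)+d(j).
\]
By (\ref{eq:d}), we have $d(i)+d(j)\le2d(ij)$ and $d(i)\le2d(ia)$. Using (\ref{eq:d}) once more,
\[
12\mu_b(v)\le3d(ija)+3\big(d(ij)+d(ia)+d(ja)\big)\le12\,d(ija)=12\,\partial_bv(N). \eqno\qed
\]

\end{document}
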